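# The Largest Gap of a Normal Sample Along Its Direction of Extreme Kurtosis

Claude

*Autonomous unpublished manuscript*

This article studies whether the search for a direction of extreme kurtosis creates gaps in data that have no clusters. A normal sample of size $n$ in dimension $p$ is projected onto the global minimizer of the kurtosis coefficient, and its gaps are measured on the probability scale. We prove that if $p\le cn/\log^4 n$, for a small constant $c$, the largest gap has the same Gumbel limit as for a fixed direction. For gaps in a bounded interval it is enough that $p=o(n/\log^2 n)$. For intervals near the center and $p=o(n)$ this condition is also necessary, and at the critical order the limit is shifted by an explicit function of the data. For the global maximizer, the result for bounded intervals holds when $p=o(\sqrt n)$. The proofs compare the exact density of the projected sample before and after a gap is closed.

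KEY WORDS: Cluster analysis; Gumbel distribution; Kac–Rice formula; Projection pursuit; Spacings.

## 1. INTRODUCTION

Suppose that $n$ observations in dimension $p$ are to be examined for clusters. Peña and Prieto (2001) project them onto directions of extreme kurtosis, standardize the projections to $z_1,\dots,z_n$, and split the sample wherever a gap

$$w_i=\Phi(z_{(i+1)})-\Phi(z_{(i)})$$

exceeds a cutoff. The cutoff comes from the theory of uniform spacings, which is appropriate for normal data and a direction fixed in advance. In that case $n\max_i w_i-\log n$ converges to the standard Gumbel distribution $\exp(-e^{-t})$ (see Pyke 1965). However, the direction of minimum kurtosis is used precisely because it makes the sample look as bimodal as possible. Peña and Prieto noted this dependence and checked by simulation that the projections remain unimodal. We ask whether the search itself produces the gaps that are then read as clusters.

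Much is known about the overall shape of projected normal samples. All projections are nearly normal when $p/n\to0$, and this fails when $p$ is proportional to $n$ (Diaconis and Freedman 1984; Bickel, Kur, and Nadler 2018). In the proportional case, Montanari and Zhou (2022) showed that the largest Wasserstein distance from normality is asymptotically $\sqrt{p/n}$. Montanari and Zhou (2024) and Huang, Sellke, and Sun (2026) studied which limits efficient algorithms can reach. These results do not resolve intervals of probability $\log n/n$. Moreover, spacings cannot be normal-like in all directions at once, because a suitable direction makes any $p$ observations coincide.

A second line of work treats the optimization problem itself. Sun (1991) and Kuriki and Takemura (2001) approximated the null distribution of optimized indices for fixed $p$. Maillard, Ben Arous, and Biroli (2020) and Asgari, Montanari, and Saeed (2025) applied the Kac–Rice formula to empirical risks in high dimension. Their estimates are accurate on the exponential scale, whereas a Gumbel limit requires probabilities of order $1/n$ up to a factor $1+o(1)$. Finally, the dependence can be avoided by splitting the sample (see Guo and Shah 2023), but this changes the procedure.

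In this article we obtain the limit law of the largest gap along the global optimizer, for normal data and growing dimension. To our knowledge it was not available even for fixed $p$. The kurtosis may have many local minima, and we never locate the global one. We show instead that certain small deformations of the projected sample that lower its kurtosis keep it globally optimal. Comparing a density with its image under a small transport is a familiar device for log-gases (Bekerman, Figalli, and Guionnet 2015). Here it is applied to the Kac–Rice density, including the constraint of global optimality.

Section 2 proves this comparison. Section 3 derives the size of the largest gap, its limit law, and the critical dimension. Section 4 discusses the cutoff and the limits of the results.

## 2. THE DISTRIBUTION OF THE PROJECTED SAMPLE

Throughout, the rows of the $n\times p$ matrix $X$ are a sample from a nonsingular normal distribution, and $2\le p\le n-3$. By affine invariance we take this distribution to be $N(0,I)$. The unit vector $\hat d$, with a random sign, globally minimizes or maximizes the kurtosis of $Xd$. We set $(\sigma,n_*)=(1,n)$ for the minimizer and $(\sigma,n_*)=(-1,\sqrt n)$ for the maximizer. The letter $J$ denotes a fixed compact interval of positive length, and $\Phi(J)$ is its normal probability. Positive constants $c,C$ may change from line to line and do not depend on $n$, $p$, or the tolerance $\tau$ used below.

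Products and functions of vectors act coordinatewise. We write $\langle x\rangle=n^{-1}\sum x_i$ and $\|x\|=\langle x^2\rangle^{1/2}$, and $|\cdot|$ is the Euclidean or Frobenius norm. Given $x$, let $y$ be $x$ minus its mean, $s=\|y\|$, and $\gamma=\gamma(x)=\langle y^4\rangle/s^4$. Let $M$ be the matrix with columns $1,y,y^3$, let $\mathcal V_x=\ker M'$, and let $\rho(x)$ be the length of the residual of $y^3$ on $1$ and $y$. For $v\in\mathcal V_x$ and $r=\|v\|$,

$$\gamma(y+v)-\gamma=\frac{Q_y(v)}{(s^2+r^2)^2},\qquad Q_y(v)=\langle6y^2v^2+4yv^3+v^4\rangle-\gamma(2s^2r^2+r^4).\tag{1}$$

The quadratic part of $Q_y$ is $S_y(v)=6\langle y^2v^2\rangle-2\gamma s^2r^2$.

Now let $x=X\hat d$. Choose a uniformly random orthonormal basis $D$ of $\hat d^\perp$, and let $V$ be the matrix of residuals of $XD$ on $1$ and $x$.

*Lemma 1.* The optimizer is almost surely unique up to sign. Take as reference measure the law under which $x$ is standard normal and, given $x$, the columns of $V$ are independent standard normal vectors in $\mathcal V_x$. Then $(x,V)$ has density

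$$q(x,V)=c_0\,\rho(x)^{1-p}\,|\det S_y(V\,\cdot)|\;1\{\sigma Q_y\ge0\text{ on }\operatorname{col}V\}.\tag{2}$$

The constant $c_0$ is the same for a sample with more rows, provided the divisor $n$ is kept in $\langle\cdot\rangle$.

*Proof.* The gradient $\nabla\gamma(x)$ is $4/(ns^4)$ times the residual of $y^3$ on $1$ and $y$. It vanishes only if $x$ takes at most three values, and almost surely no projection does so. The optimal kurtosis is locally Lipschitz in $X$, hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\nabla\gamma(Xd)d'$ for every optimizer $d$. This determines $d$ up to sign.

For fixed $d$, the vector $x=Xd$ and the matrix $Y=XD$ are independent. The gradient on the sphere is $Y'\nabla\gamma(x)$, and the Hessian is $Y'\nabla^2\gamma(x)Y$. The gradient is a submersion in $X$, so its zeros $(X,d)$ form a manifold. The coarea formula for the two projections of this manifold gives the Kac–Rice identity with any nonnegative measurable weight (compare Azaïs and Wschebor 2009, chap. 6). Degenerate critical points have probability zero by Sard's theorem.

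Include in the weight the indicator of global optimality. Given $x$, the gradient has density $(2\pi)^{(1-p)/2}|\nabla\gamma(x)|^{1-p}$ at zero. Given also that it vanishes, $V$ has the reference law. By (1) and the invariance of $\gamma$ to location and scale, the Hessian form is then $2s^{-4}S_y(V\,\cdot)$, and optimality means $\sigma Q_y\ge0$ on $\operatorname{col}V$. The factors $s^4$ cancel and nothing depends on $d$, which gives (2). ∎

Write $E_V$ for integration over $V$ under the reference law. Then $\psi(x)=E_V\,q(x,V)$ is the density of $x$ relative to $N(0,I_n)$. It does not depend on $\langle x\rangle$ and is homogeneous of degree $1-p$ in $y$. Hence

$$\langle x\rangle\sim N(0,1/n),\qquad ns^2\sim\chi^2_{n-p}.\tag{3}$$

For a large absolute constant $C_0$, put

$$\omega=C_0\big(\sqrt{p/n}+n^{-1/5}\big),\qquad \omega_*=C_0\big(\sqrt{p/n_*}+n^{-1/5}\big).$$

Let $\mathcal W(U)$ be the quadratic Wasserstein distance between $N(0,I_2)$ and the empirical distribution of the rows of an $n\times2$ matrix $U$. For $j=1,2,3$, let $\mathcal G_j$ be the set of pairs $(x,V)$ with

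$$\sup_{0\ne v\in\operatorname{col}V}\mathcal W(x,v/\|v\|)\le j\omega,\qquad \|V\|_{\rm op}\le2j\sqrt n,\qquad\gamma\le3+j\omega_*,$$

and set $\psi_j(x)=E_V[q\,1_{\mathcal G_j}]$. The next lemma is proved in Appendix A.

*Lemma 2.* If $p\le cn_*$ with $c$ small enough, then $P(\mathcal G_1)\to1$.

Closing a gap of probability $\ell$ at the point $t$ changes the kurtosis by about $\ell H_4(t)$, where $H_4(t)=t^4-6t^2+3$. We offset this change with a smooth deformation built from

$$h(t)=e^{1/2}\cos t-1.$$

For standard normal $Z$ we have $Eh(Z)=0$ and $EH_4(Z)h(Z)=1$.

Fix $k\ge0$ and $b_0$. Take $a\in J^k$, $|b|\le b_0$, and $0<\ell\le n^{-1/2}$ such that the *holes* $\{t:0<\Phi(t)-\Phi(a_i)\le\ell\}$ are disjoint. Let $\nu$ be the probability measure with density $\mathcal Z^{-1}e^{\ell bh}\phi$ outside the holes and zero inside them, so that $\mathcal Z=1-k\ell+O(\ell^2)$. The map $R(t)=\Phi^{-1}(\nu(-\infty,t])$ closes the holes and carries $\nu$ to $N(0,1)$.

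We have $|\nu(-\infty,t]-\Phi(t)|\le C\ell\min\{\Phi(t),1-\Phi(t)\}$, and therefore $|R(t)-t|\le C\ell$. On bounded sets, outside the holes,

$$R(t)=t+\ell\,\frac{G(t)}{\phi(t)}+O(\ell^2),\qquad G(t)=b\int_{-\infty}^th\phi+k\Phi(t)-\#\{i:a_i<t\}.\tag{4}$$

Integration by parts gives

$$\Gamma:=\int(t^3-3t)G(t)\,dt=\frac14\Big(\sum_{i\le k}H_4(a_i)-b\Big).$$

On a vector, $R$ and $R^{-1}$ leave the first $k$ coordinates fixed and act on the others. We apply $R$ only when these avoid the holes. Let $\lambda_1,\dots,\lambda_{p-1}$ be the eigenvalues of $\sigma S_y$ on $\operatorname{col}V$, relative to $\|\cdot\|^2$. They are positive when $q>0$.

*Theorem 1.* Given $k,J,b_0$ and $\tau>0$, the following holds whenever $\omega_*$ is small enough. Let $x^*=Rx$ if $\sigma\Gamma\le-\tau$, or $x^*=R^{-1}x$ if $\sigma\Gamma\ge\tau$. Then, for $j=1,2$,

$$\psi_{j+1}(x^*)\ge e^{-\tau n\ell\omega}E_V\Big[q(x,V)1_{\mathcal G_j}\prod_i\Big(1+\frac{|\Gamma|\ell}{\lambda_i}\Big)\Big]\ge e^{-\tau n\ell\omega}\psi_j(x).\tag{5}$$

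*Proof.* We argue along an arbitrary sequence of instances with $\omega_*\to0$, passing to subsequences as needed, so that all estimates are uniform. Take $(x,V)\in\mathcal G_j$ with $q>0$, and $v\in\operatorname{col}V$ with $r=\|v\|>0$. Put $\hat v=v/r$ and $y^*=y+\ell\zeta$. The entries of $\zeta$ are bounded.

We may assume that $a$ and $b$ converge. By (4), the empirical distribution of $(y,\zeta,\hat v)$ converges to the law of $(Z,f(Z),Z')$. Here $Z,Z'$ are independent standard normal, and $f$ is the limit of $\pm G/\phi$, centered. The number $\Gamma^*=E(Z^3-3Z)f(Z)$ satisfies $\sigma\Gamma^*=-\lim|\Gamma|$. Also $s\to1$, and $\gamma\to3$ by Fatou's lemma and the definition of $\mathcal G_j$. Because $\langle\hat v^2\rangle=1=EZ'^2$, the variable $\hat v^2$ is uniformly integrable.

*Step 1: restoring stationarity.* Let $B$ have columns $1,\sin x,\sin2x$. The identities $EZ\sin tZ=te^{-t^2/2}$ and $EZ^3\sin tZ=(3t-t^3)e^{-t^2/2}$ show that $n^{-1}M'B$ has a nonsingular limit. Moreover, $n^{-1}M^{*\prime}B=n^{-1}M'B+O(\ell)$. Thus

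$$A=I-B(M^{*\prime}B)^{-1}M^{*\prime}\tag{6}$$

maps $\mathcal V_x$ bijectively onto $\mathcal V_{x^*}$, and it does not depend on $V$. Since $M'v=0$,

$$n^{-1}M^{*\prime}v=\ell r\,\big(0,\ \langle\zeta\hat v\rangle,\ 3\langle y^2\zeta\hat v\rangle+O(\ell)\big)'.$$

Both averages tend to zero, by independence in the limit, uniform integrability of $\hat v^2$, and boundedness of $\langle y^4\rangle$. Hence every entry of $Av-v$ is $o(\ell r)$. As $\ell=o(\omega)$, it follows that $(x^*,AV)\in\mathcal G_{j+1}$.

*Step 2: preserving global optimality.* Put $r_4=\langle v^4\rangle^{1/4}\ge r$ and $\mathcal N=r^2+\langle y^2v^2\rangle+r_4^4$. The inequality $6y^2+4yv+v^2\ge(y^2+v^2)/4$ gives

$$\mathcal N\le C\big(|Q_y(v)|+r^2+r^4\big).\tag{7}$$

Regard $Q_y$ as a polynomial on $\mathbb R^n$. The $v$-derivative of $6y^2v^2+4yv^3+v^4$ is at most $C(y^2|v|+|v|^3)$ in absolute value. So, if the entries of $e$ are bounded by $\bar e$,

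$$|Q_y(v+e)-Q_y(v)|\le C\{\bar e(r+r_4^3)+\bar e^2+\bar e^4\}.\tag{8}$$

Applied at $y^*$, this gives $Q_{y^*}(Av)=Q_{y^*}(v)+o(\ell\mathcal N)$.

Let $\beta=EZf(Z)$. We claim that

$$\langle y\zeta v^2\rangle=\beta r^2+o(\mathcal N),\qquad\langle\zeta v^3\rangle=o(\mathcal N).$$

In the first average, the part with $|y|\le K$ converges after division by $r^2$, and the rest is at most $C\langle y^2v^2\rangle/K$. In the second, the part with $|\hat v|\le K$ is $o(r^3)$, and the rest is at most $Crr_4^2\langle\hat v^21_{|\hat v|>K}\rangle^{1/2}$. Letting $K\to\infty$ proves the claim.

We also have $s^{*2}-s^2=2\ell\beta+o(\ell)$ and $\gamma^*-\gamma=4\ell\Gamma^*+o(\ell)$. On substituting in (1), the terms in $\beta$ cancel because $\gamma\to3$. This leaves

$$Q_{y^*}(Av)-Q_y(v)=-4\ell\Gamma^*(2r^2+r^4)+o(\ell\mathcal N).$$

By (7) and $\sigma Q_y(v)\ge0$, we conclude that

$$\sigma Q_{y^*}(Av)\ge(1-\ell)\,\sigma Q_y(v)+|\Gamma|\ell\,(r^2+r^4)\qquad\text{for all }v\in\operatorname{col}V.\tag{9}$$

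Thus the indicator in (2) equals one at $(x^*,AV)$. Letting $r\to0$ in (9) shows that the determinant in (2) is multiplied by at least $(1-\ell)^p\prod_i(1+|\Gamma|\ell/\lambda_i)$.

*Step 3: changing variables.* Substitute $AV$ in the integral defining $\psi_{j+1}(x^*)$. This introduces the factor $|\det A|^{p-1}\exp\{-(|AV|^2-|V|^2)/2\}$, where $\det A$ is the Jacobian between the two subspaces. By Appendix B, $|\det A|/\rho(x^*)=(1+O(\ell))/\rho(x)$.

By Step 1, $AV=V+B\Lambda$, where $\Lambda$ has three rows and $\|\Lambda\|_{\rm op}=o(\ell)$. The columns of $B$ are bounded Lipschitz functions of $x$, so the Wasserstein bound in $\mathcal G_j$ gives $\|B'V\|_{\rm op}\le Cn\omega$. Therefore

$$|AV|^2-|V|^2=2\operatorname{tr}(V'B\Lambda)+|B\Lambda|^2=o(n\ell\omega).$$

The remaining losses are $e^{O(\ell p)}$, and $p\le n\omega^2=o(n\omega)$. This proves (5). ∎

Now take $a=(x_1,\dots,x_k)$. Let $\mathcal A$ be the event that $a\in J^k$ and its holes are disjoint. Let $\mathcal A^0\subset\mathcal A$ be the event that the holes also contain no coordinate of $x$. Let $R_\pm$ be the maps with $b=\sum_{i\le k}H_4(x_i)\pm4\sigma\tau$, and define

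$$\varepsilon(x)=-\langle h(x)\rangle,\qquad\pi(x)=\exp\Big\{-kn\ell+n\ell\,\varepsilon(x)\sum_{i\le k}H_4(x_i)\Big\}.$$

Note that $|\varepsilon|\le5\omega$ on $\mathcal G_3$.

*Corollary 1.* Let $0<\tau\le1$ and let $\omega_*$ be small enough. For every measurable $g\ge0$,

$$E[g(R_+x);\mathcal A^0,\mathcal G_2]\le e^{C\tau n\ell\omega}\,E[g(x)\pi(x);\mathcal A,\mathcal G_3],\tag{10}$$

$$E[g(x);\mathcal A^0,\mathcal G_2]\ge e^{-C\tau n\ell\omega}\,E[g(R_-^{-1}x)\pi(x);\mathcal A,\mathcal G_1].\tag{11}$$

*Proof.* Fix $a$. On $\mathcal A^0$, the standard normal measure of the other coordinates is $\nu^{\otimes(n-k)}$ multiplied by

$$\mathcal Z^{n-k}\exp\Big(-\ell b\sum_{i>k}h(x_i)\Big)=\exp\{-kn\ell+bn\ell\,\varepsilon(Rx)+O(\ell+n\ell^2)\}.$$

Where $\psi_2(x)>0$, this factor is $\pi(Rx)e^{O(\tau n\ell\omega)}$. The map $R$ carries $\nu$ to $N(0,1)$, and Theorem 1 applies to $R_+$ and to $R_-^{-1}$. ∎

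## 3. THE LARGEST GAP

Let $z=y/s$, $W=\max_iw_i$, and $W_J=\max\{w_i:z_{(i)}\in J\}$. Let $W^x$ and $W^x_J$ be the same statistics computed from $x$ without standardization. By (3), $|\langle x\rangle|+|s-1|\le\omega^2$ with probability tending to one. Suppose that $J^-\subset\operatorname{int}J$, $J\subset\operatorname{int}J^+$, and $\omega_*$ is small. Then, with probability tending to one,

$$(1-C\omega^2)W^x_{J^-}\le W_J\le(1+C\omega^2)W^x_{J^+},\qquad|\varepsilon(z)-\varepsilon(x)|\le C\omega^2.\tag{12}$$

We write $N_J$ for the number of coordinates $x_i\in J$ whose hole of probability $\ell$ is empty. On $\mathcal G_3$, $N_J=0$ means $W^x_J\le\ell$.

### 3.1 The Size of the Gaps in a Bounded Interval

The first result covers dimensions proportional to $n$ for the minimizer, a range in which nonnormal projections exist.

*Theorem 2.* For every $J$ and $\delta>0$ there is $c>0$ such that, if $p\le cn$ for the minimizer or $p\le c\sqrt n$ for the maximizer,

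$$P\big(|nW_J/\log n-1|>\delta\big)\to0.$$

*Proof.* Assume $\delta<1$. By (10) with $k=1$ and $g=1$,

$$P(W^x_J>\ell,\ \mathcal G_2)\le n\exp\{-n\ell(1-C\omega)\}.$$

This tends to zero for $n\ell=(1+\delta/2)\log n$ and small $c$.

For the lower bound, let $\ell=O(\log n/n)$ and $J_0\subset\operatorname{int}J$. Apply (11) to $J_0$, with $k=1$ and $g=1\{N_{J_0}\le3\}$. By exchangeability, the left side is at most $3/n$.

If $W^x_J\le\ell-1/n$, then $g(R_-^{-1}x)=1$. Indeed, $R_-^{-1}$ moves points by $O(\ell)$ and, apart from its one jump, stretches probabilities by a factor at most $1+C\ell$. So the only points that can acquire an empty hole in $J_0$ are $x_1$, its predecessor, and the predecessor of the jump. Using exchangeability again,

$$E\big[\langle1_{J_0}(x)\,e^{n\ell\varepsilon H_4(x)}\rangle;\ W_J^x\le\ell-1/n,\ \mathcal G_1\big]\le\frac3n\,e^{n\ell+C\tau n\ell\omega}.\tag{13}$$

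For small $\omega$, the average inside the expectation is at least $\frac12\Phi(J_0)e^{-Cn\ell\omega}$. With $n\ell=(1-\delta/2)\log n$ and small $c$, it follows that $P(W^x_J\le\ell-1/n)\to0$. Now apply (12). ∎

### 3.2 The Limit Distribution

At the next order, the effect of the search is summarized by one statistic. Define

$$\hat\theta=\Big(1-\frac{e^{1/2}}n\sum_i\cos z_i\Big)\log n,\qquad\mu_J(\theta)=\int_Je^{\theta H_4(t)}\phi(t)\,dt.$$

*Theorem 3.* Let $p=O(n/\log^2n)$ for the minimizer, or $p=o(\sqrt n)$ for the maximizer. Then

$$nW_J-\log n-\log\mu_J(\hat\theta)$$

converges to the standard Gumbel distribution. If in addition $p=o(n/\log^2n)$, then $\mu_J(\hat\theta)$ can be replaced by $\Phi(J)$, as for a fixed direction.

*Proof.* Here $\omega_*\to0$ and $\omega\log n$ is bounded. Hence $\theta=\varepsilon(x)\log n$ is bounded on $\mathcal G_3$. By passing to a subsequence, we may assume that it converges in distribution to a bounded variable $\Theta$.

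Fix $t$, put $n\ell=\log n+t$, and let $g\ge0$ be bounded and continuous. The maps $R_\pm$ change $\theta$ by $O(\ell\log n)=o(1)$. Uniformly on $\mathcal G_3$, we have $\langle1_J(x)e^{\theta H_4(x)}\rangle=\mu_J(\theta)+o(1)$, and the proportion of $k$-tuples with overlapping holes tends to zero. Sum (10) and (11) over ordered $k$-tuples of distinct indices. Letting $n\to\infty$ and then $\tau\to0$ gives

$$E[g(\theta)N_J(N_J-1)\cdots(N_J-k+1);\mathcal G_2]\to E\big[g(\Theta)\{e^{-t}\mu_J(\Theta)\}^k\big].$$

A mixture of Poisson laws with bounded means is determined by its moments. Consequently,

$$E[g(\theta);\ nW_J^x-\log n\le t]\to E\big[g(\Theta)\exp\{-e^{-t}\mu_J(\Theta)\}\big].$$

Because $\omega^2\log n\to0$, (12) gives the same limit for $(\hat\theta,W_J)$ when $J^\pm$ approach $J$. This proves the first assertion. The second follows from $|\theta|\le5\omega\log n\to0$. ∎

### 3.3 The Critical Dimension

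We now show that the correction cannot be omitted. The product in (5), unused so far, forces $\hat\theta$ to be positive. Note that $H_4(t)>0$ for $|t|\le0.74$.

*Theorem 4.* Consider the minimizer, with $p=o(n)$.

(a) If $p\ge n^{3/5}$, then $c\le\hat\theta/(\sqrt{p/n}\,\log n)\le C$ with probability tending to one.

(b) Suppose that $H_4>0$ on $J$. Then $nW_J-\log(n\Phi(J))$ converges to the standard Gumbel distribution if and only if $p=o(n/\log^2n)$. If $p\log^2n/n\to\infty$, it tends to infinity in probability.

*Proof.* (a) In this range $\omega$ is of order $\sqrt{p/n}$, so the upper bound follows from $|\varepsilon|\le5\omega$ and (12).

For the lower bound, let $v_1,\dots,v_{p-1}$ be a basis of $\operatorname{col}V$ that is orthonormal for $\|\cdot\|$. The $i$th entry of $\sum_jv_j^2$ is at most the squared sample Mahalanobis distance of observation $i$. With probability tending to one, all centered observations have squared length at most $p+C\sqrt{p\log n}$, and the sample covariance matrix has smallest eigenvalue at least $1-C\omega$ by (A.1). All these entries are then at most $p(1+C\omega)$.

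Applying $y^4\ge Z^4+4Z^3(y-Z)$ under an optimal coupling gives $\gamma\ge3-C\omega$ on $\mathcal G_1$. Thus, on an event $\mathcal G'\subset\mathcal G_1$ of probability tending to one,

$$\sum_i\lambda_i=6\Big\langle y^2\sum_jv_j^2\Big\rangle-2\gamma s^2(p-1)\le C\omega(p-1).$$

Use Theorem 1 with $k=0$, $b=1$, and $\ell=n^{-1/2}$, so that $\Gamma=-1/4$. The function $\lambda\mapsto\log(1+\ell/(4\lambda))$ is convex and decreasing. On $\mathcal G'$ the product in (5) is therefore at least $\exp(c\ell p/\omega)\ge\exp(3c_1n\ell\omega)$, for an absolute constant $0<c_1\le1/4$. Taking $\tau=c_1$,

$$1=\int\psi(Rx)\,\nu^{\otimes n}(dx)\ge e^{2c_1n\ell\omega}\,\mathcal Z^{-n}E[e^{-n\ell\varepsilon};\mathcal G'].$$

Since $\mathcal Z^n=O(1)$, Markov's inequality gives $P(\varepsilon\le c_1\omega)\to0$. Now apply (12).

(b) Sufficiency is part of Theorem 3. If $p\log^2n/n$ has a positive finite limit along a subsequence, part (a) gives $\mu_J(\hat\theta)\ge e^c\Phi(J)$ with probability tending to one. Theorem 3 then excludes the standard limit.

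Finally, suppose that $p\log^2n/n\to\infty$. Put $c_2=\frac12c_1\min_JH_4$ and $n\ell=(1+c_2\omega)\log n$. For small $\tau$, (13) yields

$$P(W_J^x\le\ell-1/n,\ \varepsilon>c_1\omega,\ \mathcal G_1)\le C\exp(-\tfrac12c_2\omega\log n)\to0.$$

The same holds for $J^-$. By (12), $nW_J-\log n\ge(c_2\omega-C\omega^2)\log n-1\to\infty$ with probability tending to one. ∎

### 3.4 The Gaps in the Tails

Closing a gap far in the tail would move observations too much for Theorem 1. We fill such gaps with new observations instead, in the spirit of the comparison of point processes through their conditional intensities (Georgii and Küneth 1997). Let $\psi^{(n+m)}$ be the density $\psi$ for a sample of size $n+m$. The following lemma is proved in Appendix C.

*Lemma 3.* There are absolute constants $K_0,K_1,C$ with the following property for the minimizer, when $\omega\le1/\log n$ and $n$ is large. Let $1\le m\le3\log n$, let $K_0\le|u_i|\le L\le2\sqrt{\log n}$ for $i\le m$, and put $\eta=mL^4/n$. If $R$ is the map with $k=0$, $b=1$, and $\ell=K_1\eta$, then

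$$\psi^{(n+m)}(Rx,u)\ge e^{-Cn\eta\omega}\psi_1(x).$$

*Theorem 5.* There is an absolute constant $c>0$ such that, for the minimizer and $p\le cn/\log^4n$, the variable $nW-\log n$ converges to the standard Gumbel distribution.

*Proof.* Fix $t$. Let $I$ be an interval with $n\Phi(I)=\log n+t-2$, whose points have absolute values between $K_0+3$ and $\sqrt{2\log n}$. Use Lemma 3 with $m=\lceil2\log n\rceil$ and $L=1+\sup_{u\in I}|u|$. Put $I'=R(I)$ and $I_0=[K_0,K_0+1]$, and note that $n\Phi(I')=n\Phi(I)+o(1)$.

If $\psi_1(x)>0$, the empirical distribution of $Rx$ is within Wasserstein distance $2\omega$ of $N(0,1)$. By Chebyshev's inequality, $I_0$ then contains at most $n_0=n\Phi(I_0)(1+C\omega^{2/3})$ coordinates, even after $m$ are added.

For $0\le j\le m$, let $\mathcal E_j\subset\mathbb R^{n+m}$ be the set where the first $n$ coordinates avoid $I'$, the next $j$ lie in $I'$, the last $m-j$ lie in $I_0$, and $I_0$ contains at most $n_0$ coordinates in total. Where $\psi_1>0$, the density of $\nu^{\otimes n}$ relative to $N(0,I_n)$ is at least $e^{-Cn\eta\omega}$. Integrating Lemma 3 therefore gives

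$$P^{(n+m)}(\mathcal E_j)\ge e^{-Cn\eta\omega}\,\Phi(I')^j\,\Phi(I_0)^{m-j}\,P(I\text{ empty},\mathcal G_1).$$

On the other hand, exchangeability gives

$$n^mP^{(n+m)}(\mathcal E_j)\le j!\,n_0^{m-j}\,P^{(n+m)}(I'\text{ contains exactly }j\text{ coordinates}).$$

The last probabilities sum to at most one, so

$$P(I\text{ empty},\mathcal G_1)\sum_{j\le m}\frac{(n\Phi(I'))^j}{j!}\le e^{Cn\eta\omega}(1+C\omega^{2/3})^m.$$

The sum is at least $\frac12e^{n\Phi(I')}$, and $m\omega^{2/3}\to0$. Also $n\eta\omega\le CL^2\omega\log^2n$, so for small $c$ the exponential on the right is at most $e^{(L-1)^2/4}\le\Phi(1-L)^{-1/2}$. Hence

$$P(I\text{ empty},\mathcal G_1)\le Ce^{-t}\,n^{-1}\,\Phi(1-L)^{-1/2}.\tag{14}$$

Let $K>K_0+4$, and consider a gap longer than $(\log n+t)/n$ that starts outside $[-K,K]$. On the probability scale, it contains the interval of length $(\log n+t-2)/n$ beginning at the next multiple of $1/n$, and this interval lies in $[1/n,1-1/n]$. Summing (14) over both tails, the probability of such a gap on $\mathcal G_1$ is at most

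$$Ce^{-t}n^{-1}\sum_{1\le i\le n\Phi(1-K)}(i/n)^{-1/2}\le Ce^{-t}\,\Phi(1-K)^{1/2}.$$

Combine this with the limit for $W^x_{[-K,K]}$ in the proof of Theorem 3, and let $K\to\infty$. This proves the result for $W^x$.

Standardization changes the probabilities of intervals within $\pm\sqrt{2\log n}$ by a factor $1+O(\omega^2\log n)=1+o(1/\log n)$. The rest of the line has probability $o(1/n)$ on both scales. The result therefore holds for $W$. ∎

## 4. THE CHOICE OF THE CUTOFF

Peña and Prieto (2001) chose the cutoff $\kappa=1-0.1^{1/n}p^{-10/(3n)}$ by simulation. Its error probability along the minimizer can now be computed.

*Corollary 2.* Under the assumptions of Theorem 5,

$$P(W>\kappa)=1-\exp\Big(-\frac n{10\,p^{10/3}}\Big)+o(1).$$

This tends to one if $p=o(n^{3/10})$ and to zero if $p/n^{3/10}\to\infty$. The cutoff $n^{-1}[\log n-\log\{-\log(1-\alpha)\}]$ has asymptotic level $\alpha$ throughout the range of Theorem 5.

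*Proof.* We have $n\kappa=\log(10p^{10/3})+o(1)$, and convergence to a continuous distribution function is uniform. ∎

*Remark 1.* In this range, optimizing one direction over $p-1$ parameters requires no allowance for $p$ in the cutoff. For a bounded interval and $p=O(n/\log^2 n)$, Theorem 3 gives a valid cutoff along the minimizer on replacing $\log n$ by $\log\{n\mu_J(\hat\theta)\}$.

*Remark 2.* The results concern normal data, global optimizers, and the first direction of each of the two families used by Peña and Prieto. They do not cover the later orthogonal directions, the local solutions returned by Newton's method, or the final Mahalanobis step, which may undo a false split.

*Remark 3.* The order $n/\log^2n$ is sharp in the sense of Theorem 4. We have not proved that $n/\log^4n$ in Theorem 5, or $\sqrt n$ for the maximizer, is best possible. The constants have not been evaluated, so nothing is claimed for a particular ratio such as $n=20p$.

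## APPENDIX A: PROOF OF LEMMA 2

We need a version, valid also when $p/n\to0$, of the Wasserstein bound of Montanari and Zhou (2022). For a $p\times2$ matrix $D$ with orthonormal columns, $\mathcal W(XD)$ depends only on the plane spanned by $D$. It is $n^{-1/2}$-Lipschitz in $XD$, and its mean is at most $Cn^{-1/4}$ (Fournier and Guillin 2015, theorem 1).

Given two planes with largest principal angle $\vartheta$, choose bases with $D_1'D_2$ diagonal and nonnegative. Then $U_\pm=X(D_1\pm D_2)/2$ are independent. Given $U_+$, the difference $\mathcal W(U_++U_-)-\mathcal W(U_+-U_-)$ is odd and $2n^{-1/2}$-Lipschitz in $U_-$. By Gaussian concentration, it is centered and sub-Gaussian with parameter $C\vartheta/\sqrt n$.

The set of planes has covering numbers at most $(C/\vartheta)^{2p}$. Dudley's inequality and Gaussian concentration (see Vershynin 2018) show that, with probability tending to one,

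$$\sup_D\mathcal W(XD)\le\delta_n:=C\big(\sqrt{p/n}+n^{-1/4}\big).\tag{A.1}$$

On this event, the first and second empirical moments of each $XD$ are within $C\delta_n$ of those of $N(0,I_2)$. Taking the residual of the second column on $1$ and the first column, and normalizing it, changes that column by at most $C\delta_n$ in $\|\cdot\|$. This gives the first two conditions defining $\mathcal G_1$.

For the minimizer, the third condition follows from $\gamma\le\gamma(Xe_1)=3+O_P(n^{-1/2})$. For the maximizer, Chevet's inequality bounds the expected norm of $X:\ell_2\to\ell_4$ by $(3n)^{1/4}+\sqrt p$. By concentration, $\langle x^4\rangle^{1/4}\le3^{1/4}+\sqrt p\,n^{-1/4}+n^{-1/5}$ with probability tending to one. Together with (A.1), this gives $\gamma\le3+\omega_*$. ∎

## APPENDIX B: THE JACOBIAN OF THE MAP (6)

The map $A:\ker M'\to\ker M^{*\prime}$ does not change the orthogonal projection of a vector onto $\ker B'$. Restricted to $\ker M'$, this projection has Jacobian equal to the product of the cosines of the principal angles between $\operatorname{col}M$ and $\operatorname{col}B$, which is

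$$|\det M'B|\,(\det M'M\,\det B'B)^{-1/2}.$$

The same formula holds for $M^*$. Since $(\det M'M)^{1/2}=|1|\,|y|\,\rho(x)$, dividing the two Jacobians gives

$$\frac{|\det A|}{\rho(x^*)}=\frac1{\rho(x)}\cdot\frac{|1^*|\,|y^*|}{|1|\,|y|}\cdot\frac{|\det M'B|}{|\det M^{*\prime}B|},\tag{B.1}$$

where $1^*$ is the first column of $M^*$. The argument also applies when $x^*$ has more coordinates than $x$ and the matrices $M$ and $B$ are padded with zero rows.

## APPENDIX C: PROOF OF LEMMA 3

We first study the addition of observations to a pair $(x,V)\in\mathcal G_2$. Let $x^+=(x,u)$, and keep the divisor $n$ in $\langle\cdot\rangle$. The mean, $s^2$, and $\gamma$ all change by $O(\eta)$. Define $A^+:\mathcal V_x\times\mathbb R^m\to\mathcal V_{x^+}$ by (6), with $B$ padded with zeros. Then $A^+(v,t)=(v+e,t)$ for some $e\in\operatorname{col}B$. Put

$$T_0=\frac1n\sum t_i^2,\quad T_1=\frac1n\sum|u_i|^3|t_i|,\quad T_2=\frac1n\sum u_i^2t_i^2,\quad T_4=\frac1n\sum t_i^4.$$

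Because $M'v=0$, the entries of $n^{-1}M^{+\prime}(v,t)$, and hence those of $e$, are bounded by $\bar e=C(\eta r+T_1)$.

The new coordinates add at least $(T_2+T_4)/16$ to the average in (1). The changes in the mean, $s^2$, and $\gamma$ cost at most $C\eta\mathcal N$. The cost of $e$ is bounded as in (8), and the squared norm of $(v+e,t)$ is $\|v+e\|^2+T_0$. Therefore

$$Q_{y^+}(v+e,t)-Q_y(v)\ge\frac{T_2+T_4}{16}-C\big\{\eta\mathcal N+\bar e(r+r_4^3)+\bar e^2+\bar e^4+T_0+T_0r^2+T_0^2\big\},$$

where $C$ does not depend on $K_0\ge1$. Hölder's inequality and $|u_i|\ge K_0$ give

$$T_1\le(\eta T_2)^{1/2},\quad T_1\le\eta^{3/4}T_4^{1/4},\quad T_0\le(\eta T_4)^{1/2},\quad T_0\le T_2/K_0^2.$$

By Young's inequality, for any $\delta>0$,

$$T_1r+T_1r_4^3+T_0r^2\le\delta(T_2+T_4)+C_\delta\,\eta\mathcal N.$$

Also $T_1^2+T_1^4+T_0^2\le2\eta(T_2+T_4)$. Taking $\delta$ small and $K_0$ large, we obtain

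$$Q_{y^+}(A^+(v,t))\ge Q_y(v)-C\eta\mathcal N\qquad\text{for all }t\in\mathbb R^m.\tag{C.1}$$

Next consider the change of variables. By (B.1), $|\det A^+|/\rho(x^+)=(1+O(\eta))/\rho(x)$. Let $T$ be an $m\times(p-1)$ standard normal matrix. The upper block of $A^+(V,T)$ is $V+B\Lambda_1+B\Lambda_2$. Here $\Lambda_1$ does not depend on $T$ and $\|\Lambda_1\|_{\rm op}\le C\eta$, whereas $\Lambda_2$ is linear in $T$ and $E_T|\Lambda_2|^2\le Cp\,mL^6/n^2$. As in Step 3 of Theorem 1,

$$E_T\big\{|A^+(V,T)|^2-|V|^2-|T|^2\big\}\le C(n\eta\omega+n\eta^2+p\eta L^2)\le Cn\eta\omega,\tag{C.2}$$

where the last step uses $p\le n\omega^2$ and $\omega L^2\le4$.

Now start from $(x,V)\in\mathcal G_1$ with $q>0$. Apply the construction of Theorem 1, with $\Gamma=-1/4$ and $\ell=K_1\eta$, and add the observations to $(Rx,AV)\in\mathcal G_2$. By (C.1), (7), and (9), for $v\in\operatorname{col}V$ and every $t$,

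$$Q_{y^+}(A^+(Av,t))\ge(1-C\eta)Q_{y^*}(Av)-C\eta(r^2+r^4)\ge(1-2\ell)\,Q_y(v),$$

provided $K_1$ is large. Hence, for every $T$, the enlarged pair satisfies the optimality condition in (2), and its determinant is at least $(1-2\ell)^p$ times the original one.

Substitute $A^+(AV,T)$ in the integral defining $\psi^{(n+m)}(Rx,u)$. The constant $c_0$ is unchanged by Lemma 1. Step 3 of Theorem 1 bounds the loss from $A$. Equation (B.1), inequality (C.2), and Jensen's inequality in $T$ bound the loss from $A^+$. The product of all the factors is at least $e^{-Cn\eta\omega}$. ∎

## REFERENCES

Asgari, K., Montanari, A., and Saeed, B. (2025), "Local Minima of the Empirical Risk in High Dimension: General Theorems and Convex Examples," arXiv:2502.01953.

Azaïs, J.-M., and Wschebor, M. (2009), *Level Sets and Extrema of Random Processes and Fields*, Hoboken, NJ: Wiley.

Bekerman, F., Figalli, A., and Guionnet, A. (2015), "Transport Maps for β-Matrix Models and Universality," *Communications in Mathematical Physics*, 338, 589–619.

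Bickel, P. J., Kur, G., and Nadler, B. (2018), "Projection Pursuit in High Dimensions," *Proceedings of the National Academy of Sciences*, 115, 9151–9156.

Diaconis, P., and Freedman, D. (1984), "Asymptotics of Graphical Projection Pursuit," *The Annals of Statistics*, 12, 793–815.

Fournier, N., and Guillin, A. (2015), "On the Rate of Convergence in Wasserstein Distance of the Empirical Measure," *Probability Theory and Related Fields*, 162, 707–738.

Georgii, H.-O., and Küneth, T. (1997), "Stochastic Comparison of Point Random Fields," *Journal of Applied Probability*, 34, 868–881.

Guo, F. R., and Shah, R. D. (2023), "Rank-Transformed Subsampling: Inference for Multiple Data Splitting and Exchangeable p-Values," arXiv:2301.02739.

Huang, B., Sellke, M., and Sun, N. (2026), "Algorithmic Threshold for High-Dimensional Projection Pursuit I: General Theory," arXiv:2608.29416.

Kuriki, S., and Takemura, A. (2001), "Tail Probabilities of the Maxima of Multilinear Forms and Their Applications," *The Annals of Statistics*, 29, 328–371.

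Maillard, A., Ben Arous, G., and Biroli, G. (2020), "Landscape Complexity for the Empirical Risk of Generalized Linear Models," arXiv:1912.02143.

Montanari, A., and Zhou, K. (2022), "Overparametrized Linear Dimensionality Reductions: From Projection Pursuit to Two-Layer Neural Networks," arXiv:2206.06526.

——— (2024), "Which Exceptional Low-Dimensional Projections of a Gaussian Point Cloud Can Be Found in Polynomial Time?," arXiv:2406.02970.

Peña, D., and Prieto, F. J. (2001), "Cluster Identification Using Projections," *Journal of the American Statistical Association*, 96, 1433–1445.

Pyke, R. (1965), "Spacings" (with discussion), *Journal of the Royal Statistical Society*, Ser. B, 27, 395–449.

Sun, J. (1991), "Significance Levels in Exploratory Projection Pursuit," *Biometrika*, 78, 759–769.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge, UK: Cambridge University Press.
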